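# A Short Convergence Proof for the Sequence-Form Double-Oracle Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequence-form double-oracle algorithm of Bošanský, Kiekintveld, Lisý, and Pěchouček (2014) solves finite two-player zero-sum extensive-form games with perfect recall. We give a short proof of its convergence theorem under the original assumptions: restricted games are solved exactly, and the algorithm turns to the other player when one player fails to improve. The proof treats the value returned by the best-response search only as an upper bound. One telescoping sum establishes this bound, and the first move out of the restricted game establishes progress. All the equalities in the theorem then follow from the zero-sum property. We also show that two lemmas of the original proof, which we do not need, cannot both hold as stated.

## 1. Introduction

Double-oracle methods solve a large game through a growing series of small ones. For matrix games their correctness is easy to see: a strategy that improves on the current solution must be new, and if neither player has one, the solution is an equilibrium.

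Bošanský, Kiekintveld, Lisý, and Pěchouček (2014), hereafter BKLP, adapted the method to extensive-form games by adding sequences of actions instead of whole strategies. This makes the analysis harder. Their restricted game can end at an inner node of the original tree, where it pays an artificial utility, and their best-response search reuses these utilities.

Their main theorem (Theorem 5.5) states that the algorithm nevertheless stops at an exact equilibrium. Its proof rests on four lemmas. The first says that the search returns the exact best-response value. The next two compare this value with the values of the original and the restricted game. The last derives progress from the case analysis behind the third.

We prove the same theorem without the first three statements. It is enough that the search never underestimates the best-response value. When the algorithm stops, each player then has a chain of inequalities

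$$\text{actual payoff}\ \le\ \text{best-response value}\ \le\ \text{search value}\ \le\ \text{restricted value}.$$

Both ends sum to zero over the two players, so every inequality is an equality. Exactness is thus a consequence of stopping, and it need not be proved for earlier iterations, where it can fail.

After discussing related work, we recall the model and the algorithm. Section 5 contains the whole proof, followed by a comparison with the original argument.

## 2. Related Work

The double-oracle method is due to McMahan, Gordon, and Blum (2003), and our proof has the outline of the standard argument for it. The algorithm studied here and its convergence theorem are due to BKLP. Our Lemma 5.2 has the same content as their Lemma 5.4 and shares its last step, but we prove it directly. We know of no later, shorter proof for this algorithm.

Short proofs are known for related algorithms. McAleer, Lanier, Wang, Baldi, and Fox (2021) analyze XDO, whose restricted game is generated by complete pure strategies and so has no artificial leaves. Their count of iterations by newly added actions is of the same kind as ours. Zhang and Sandholm (2020) certify equilibria of partially expanded trees by optimistic best-response values, which is the closest precedent for our use of the search value. Their bounds must hold at every leaf below an unexpanded node. The artificial utilities of BKLP are bounds only against a fixed default strategy, so those results do not apply directly.

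The telescoping sum in Lemma 5.1 is a standard device. It is weak duality for the sequence-form best-response program (von Stengel, 1996), and it also underlies the decomposition of regret over information sets (Zinkevich, Johanson, Bowling, & Piccione, 2008). We observe that the artificial leaves only add nonnegative terms to it.

## 3. Technical Background

Let $G$ be a two-player zero-sum game on a finite tree $H$, with leaves $Z$ and utilities $u_1=-u_2$. The opponent of player $i$ is $-i$. Each inner node belongs to a player or to Nature, and $ha$ is the child of $h$ reached by action $a$. The nodes of player $i$ are partitioned into information sets $I\in\mathcal I_i$, with pairwise disjoint action sets $A(I)$.

The *sequence* $\mathsf{seq}_i(h)$ lists the actions of player $i$ on the path to $h$, and $\Sigma_i$ is the set of all such sequences. We assume *perfect recall*: $\mathsf{seq}_i$ is constant on each $I\in\mathcal I_i$.

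A strategy $r_i$ assigns a distribution over $A(I)$ to each $I\in\mathcal I_i$. We write $r_i(\sigma)$ for the product of the probabilities of the actions in a sequence $\sigma$; this is the realization plan. A pure strategy $\pi\in\Pi_i$ selects one action $\pi(I)$ in each information set, and a best response can always be taken to be pure. Expected utility is denoted $u_i(r_i,r_{-i})$, or $u_i(r_i,r_{-i}\mid h)$ when play starts at $h$.

We use one classical result. Every such game has a value $V_1^*=-V_2^*$, which is the payoff of each Nash equilibrium. The sequence-form linear program computes this value, together with an *optimal* strategy of $-i$, meaning one against which no strategy of $i$ earns more than $V_i^*$ (Koller, Megiddo, & von Stengel, 1996; von Stengel, 1996).

## 4. The Sequence-Form Double-Oracle Algorithm

This section restates the algorithm of BKLP. Each player $i$ has a fixed pure *default strategy* $\pi_i^{\mathrm{DEF}}$.

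### 4.1 Restricted Game

The algorithm keeps sets $\Phi_i\subseteq\Sigma_i$ of *allowed* sequences, which contain the empty sequence and are closed under prefixes. The restricted game $G'$ is played on the subtree

$$H'=\{h\in H:\ \mathsf{seq}_1(h)\in\Phi_1,\ \mathsf{seq}_2(h)\in\Phi_2\},$$

with the information sets inherited by its inner nodes. Nature keeps all its actions. Player $i$ keeps action $a$ at $h\in H'$ exactly when $\mathsf{seq}_i(h)a$ is allowed, which depends only on the information set of $h$.

A leaf of $H'$ that is not in $Z$ is a *temporary leaf*. Let $T_i$ be the set of temporary leaves at which the opponent of $i$ is to move. The utilities of $G'$ are $u_i'=u_i$ on $Z$, and

$$u_i'(h)=-u_{-i}'(h)=\max_{\pi\in\Pi_i}u_i(\pi,\pi_{-i}^{\mathrm{DEF}}\mid h)\qquad(h\in T_i).\tag{1}$$

The best response in (1) is taken from $h$, which gives the bound on the continuation value that BKLP require in their Section 4.1. Thus $G'$ is a zero-sum game with perfect recall, determined by $H'$. Its value is denoted $V_1^{LP}=-V_2^{LP}$.

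A strategy $r_i'$ of $G'$ extends to a strategy $\bar r_i'$ of $G$, which follows $r_i'$ in the information sets of $G'$ and the default strategy elsewhere. Note that

$$\bar r_{-i}'\ \text{plays the default strategy at and below every }h\in T_i.\tag{2}$$

Indeed, no sequence $\mathsf{seq}_{-i}(h)a$ with $a$ available at $h$ is allowed, and hence no extension of one is allowed. So no information set of $-i$ that meets the subtree of $h$ belongs to $G'$.

### 4.2 Best-Response Sequence Algorithm

A *call* for player $i$ receives an optimal strategy $r_{-i}'$ of $G'$. Let $w(h)$ be $\bar r_{-i}'(\mathsf{seq}_{-i}(h))$ times the product of Nature's probabilities on the path to $h$. The search computes node values $v$ and a pure strategy $s$ by the recursion

$$v(h)=\begin{cases}w(h)\,u_i'(h)&h\in Z\cup T_i,\\ v(h\,s(I))&h\in I\in\mathcal I_i,\\ \sum_a v(ha)&\text{otherwise,}\end{cases}\qquad s(I)\in\arg\max_{a\in A(I)}\sum_{h\in I}v(ha).\tag{3}$$

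Ties are broken arbitrarily. By perfect recall the recursion is well founded: take the nodes by decreasing length of $\mathsf{seq}_i$, and then by decreasing depth.

The call returns the value $v_i=v(\text{root})$, which BKLP write as $v(BRS(r_{-i}'))$. It also returns the sequences $\mathsf{seq}_i(h)$ of the nodes that $(s,\bar r_{-i}')$ reaches with positive probability. This set is closed under prefixes.

Define the *stopped play* to follow $(s,\bar r_{-i}')$ until it first meets $Z\cup T_i$, where it pays $u_i'$. Unfolding (3) gives

$$v(h)=w(h)\cdot(\text{expected payoff of the stopped play started at }h).\tag{4}$$

BKLP evaluate (3) by a depth-first search (their Figures 4 and 5). It skips nodes of weight zero and uses bounds to discard actions that cannot attain the maximum. Such omissions do not affect the output. Like the original proof, ours analyzes the recursion and not the bookkeeping of these bounds.

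### 4.3 Main Loop

The initial allowed sets are arbitrary; BKLP obtain them from best responses to the default strategies. Each iteration solves $G'$ exactly and makes a call for one player or for both. A call for $i$ is *improving* if $v_i>V_i^{LP}$.

The algorithm stops when neither player can improve, that is, when the latest calls for both players were made on the current $G'$ and neither is improving. Otherwise it adds the returned sequences to the allowed sets and continues.

Any player-selection policy is permitted, subject to the condition in Section 5 of BKLP: if the only call of an iteration is not improving, the next iteration makes a call for the other player.

## 5. Theoretical Results

We first show that the search value is an upper bound, and then that an improving call makes progress. The theorem follows from these two facts.

**Lemma 5.1** *Every call for player $i$ satisfies $u_i(\pi,\bar r_{-i}')\le v_i$ for all $\pi\in\Pi_i$.*

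**Proof** Consider the subtree of $H$ in which player $i$ takes only the actions of $\pi$. At each of its inner nodes, let $d(h)$ be $v(h)$ minus the sum of $v$ over the children of $h$ in this subtree. The values at its leaves sum to $u_i(\pi,\bar r_{-i}')$, so telescoping gives

$$v_i-u_i(\pi,\bar r_{-i}')=\sum_h d(h).$$

By (3), only nodes of player $i$ and nodes of $T_i$ contribute. By perfect recall, an information set $I\in\mathcal I_i$ that meets the subtree lies entirely in it. It contributes $\sum_{h\in I}\big(v(h\,s(I))-v(h\,\pi(I))\big)$, which is nonnegative by the choice of $s(I)$. A node $h\in T_i$ has no temporary leaf below it, so (4), (2) and (1) give

$$d(h)=w(h)\big(u_i'(h)-u_i(s,\pi_{-i}^{\mathrm{DEF}}\mid h)\big)\ge0.\qquad\square$$

**Lemma 5.2** *Adding the sequences returned by an improving call enlarges $H'$.*

**Proof** By (4), the stopped play from the root earns $v_i>V_i^{LP}$. If it stayed in $H'$ with probability one, it would be a play of $G'$ against the optimal strategy $r_{-i}'$, and would earn at most $V_i^{LP}$. (Actions of $s$ that are missing from $G'$ would never be used, so they could be replaced by available ones.)

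Hence, with positive probability, it moves from some $h\in H'$ to $ha\notin H'$. Nature never leaves $H'$, and $\bar r_{-i}'$ leaves it only at $T_i$, where the play has stopped. The move therefore belongs to player $i$. Then $\mathsf{seq}_i(ha)$ is returned, and $\mathsf{seq}_{-i}(ha)=\mathsf{seq}_{-i}(h)$ is already allowed, so $ha$ enters $H'$. $\square$

**Theorem 5.3** (BKLP, Theorem 5.5) *On a finite two-player zero-sum game with perfect recall, the algorithm of Section 4 stops if and only if the latest calls for both players, made on the current restricted game, satisfy*

$$v_i=-v_{-i}=V_i^{LP}=V_i^*.\tag{5}$$

*This happens within $2(|\Sigma_1|+|\Sigma_2|)$ iterations, and the strategies $(\bar r_1',\bar r_2')$ used in these calls form a Nash equilibrium of $G$.*

**Proof** If (5) holds, neither call is improving, so the algorithm stops. Conversely, if it stops, then Lemma 5.1 gives, for $i=1,2$,

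$$u_i(\bar r_i',\bar r_{-i}')\ \le\ \max_{\pi\in\Pi_i}u_i(\pi,\bar r_{-i}')\ \le\ v_i\ \le\ V_i^{LP}.$$

The left ends sum to zero because $G$ is zero-sum, and the right ends sum to zero because $G'$ is. So equality holds throughout. The first equality says that $(\bar r_1',\bar r_2')$ is a Nash equilibrium. Its payoff is therefore $V_i^*$, and (5) follows.

Finally, consider an iteration that neither stops nor enlarges $H'$. By Lemma 5.2 it has no improving call, so it made a call for only one player. The next iteration makes a call for the other player on the same $G'$, and hence either stops or enlarges $H'$. Every enlargement needs a new nonempty sequence, and there are $|\Sigma_1|+|\Sigma_2|-2$ of these. The bound follows. $\square$

### 5.1 Discussion of the Results

Nothing in this subsection is needed for the proof.

**The omitted lemmas.** Lemma 5.1 of BKLP identifies $v_i$ with the best-response value in $G$, and their Lemma 5.3 asserts that $v_i\ge V_i^{LP}$. With the utilities (1), these statements are incompatible.

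Let player 1 choose between *Out*, which is the default and pays 0, and *In*. After *In*, Nature tosses a fair coin and player 2 makes a forced move. Player 1 then guesses the coin without having seen it, and receives 1 for a correct guess and 0 otherwise.

The best responses to the default strategies allow *In* and one guess for player 1. They allow only the empty sequence for player 2, whose nodes are not reached after *Out*. Both nodes of player 2 are then temporary leaves, and (1) gives $u_1'=1$ at each. Thus $V_1^{LP}=v_1=1$, although no strategy of player 1 earns more than $1/2$ in $G$. The inequality in our Lemma 5.1 can therefore be strict before the algorithm stops.

**Other oracles.** The proof of the theorem needs only that $v_i$ is at least the best-response value and at most the expected payoff of the stopped play of the returned strategy. By (1) and (2), stopping at $T_i$ never lowers the expected payoff of a strategy of player $i$. Hence the theorem also holds if a call returns an exact best response in $G$ with its true value, or a pure strategy that maximizes the stopped payoff with that maximum.

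## 6. Conclusion

The convergence of the sequence-form double-oracle algorithm follows from two facts. The search value bounds the payoff of every deviation, and a search value above the restricted value exposes a new node. No lower bound on the search value in terms of the restricted value is required. The four quantities in the theorem agree at termination because both the original and the restricted game are zero-sum.
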